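\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Equilibrium portfolios can fail to exist\\ under beliefs-dependent utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor trades a stock and a bond in a market with two observable regimes. Her utility depends on the terminal regime, and she ranks strategies by the average of the two conditional certainty equivalents. This criterion is time-inconsistent, and its equilibrium strategies have been studied for power utilities. We prove that for general utilities an equilibrium need not exist. Suppose that the two interest rates differ, and that the regime with the lower rate can be left and carries a nonzero risk premium. For every such market and every horizon we construct two smooth utilities, with relative risk aversion between positive constants, for which no admissible strategy is an equilibrium. Approximate equilibria with a sufficiently small tolerance do not exist either. The admissible strategies are all Borel feedback rules that have a well-posed wealth equation and bounded leverage, where the bound may depend on the rule. The utilities depend on the market and the horizon, and their risk aversion varies over a very wide range. The proof rests on necessary conditions for equilibrium that require no smoothness of the strategy or of its value.
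\end{abstract}

\noindent{\bf Keywords.} Portfolio selection, Beliefs-dependent utilities, Regime-switching, Certainty equivalents, Time-inconsistency, Nonexistence of equilibrium

\smallskip
\noindent{\bf MSC codes.} 91G10, 93E20, 49L25

\section{Introduction}

In the portfolio problem of \citet{M71}, the investor knows which utility function she will apply to her terminal wealth. There is evidence that risk aversion moves with market conditions; see \citet{GS00} and \citet{GSZ18}. If a Markov chain $I$ describes the market regime, it is therefore natural to evaluate terminal wealth $X_T$ by a utility $u_{I_T}$ that depends on the terminal regime. The expectation $\E[u_{I_T}(X_T)]$, however, depends on the arbitrary units in which each utility is measured. Following an idea of \citet{DS23}, \citet{CGL24} remove this defect by converting each conditional expected utility into money before averaging. Their investor ranks strategies by
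\begin{equation}\label{crit}
\E\Big[u_{I_T}^{-1}\big(\E[u_{I_T}(X_T)\mid \mathcal F_t,I_T]\big)\,\Big|\,\mathcal F_t\Big].
\end{equation}

Criterion \eqref{crit} is time-inconsistent. The accepted solution concept is the intra-personal equilibrium of \citet{S55}, in the continuous-time form of \citet{EL06} and \citet{BKM17}. \citet{CGL24} formulate the problem and a verification theorem for general concave utilities, and then treat two power utilities by separation of variables. Homothetic utilities also underlie the solutions for a static random risk aversion in \citet{DS23}, \citet{LWX25} and \citet{CLWX25}, and the solution for a diffusive preference factor in \citet{ADHS25}. These works leave a basic question open: does the general model have an equilibrium at all?

The general theory suggests that it might. When the objective depends on the initial time, \citet{Y12} proves existence for uncontrolled volatility, and \citet{LP23} prove existence on short horizons for controlled volatility. \citet{LMW26} obtain existence and uniqueness on every horizon for a compact control set, smooth uniformly elliptic data and a Lipschitz minimizer. None of these results covers the nonlinear functions of expectations in \eqref{crit}. The negative results closest to our problem concern restricted classes of strategies. \citet{CLWX25} show that deterministic equilibria can disappear on long horizons when the random risk aversion is not bounded away from zero. \citet{GGX27} find a threshold for the existence of affine open-loop equilibria under smooth ambiguity. Outside portfolio selection, examples without equilibrium are given by \citet{PY73} in discrete time and by \citet{TWZ21} for stopping.

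This paper answers the question in the negative, within the two-regime model of \citet{CGL24}. Its contributions are as follows.

(1) Take any such market in which the interest rates differ, and in which the low-rate regime can be left and has a nonzero risk premium. Take any horizon. We construct $C^\infty$ utilities, with relative risk aversion bounded above and away from zero, for which no equilibrium exists (Theorem \ref{main}). The statement covers every Borel feedback strategy with a well-posed wealth equation and bounded leverage. It also excludes approximate equilibria with a small tolerance. Thus smoothness, uniform risk aversion, the Inada conditions and a finite optimal value do not together guarantee an equilibrium.

(2) We derive necessary conditions that every admissible equilibrium satisfies (Theorem \ref{nec}). Necessary conditions for general time-inconsistent problems are given under regularity assumptions by \citet{L19} and \citet{HJ21}. We need no such assumption, because the certainty equivalents of the different regimes are all increasing in wealth, and this forces the equilibrium value to be semiconcave.

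(3) The proof identifies the obstruction. A cautious utility can stop investment at a certain wealth level, and this creates a convex bend in the expected utility of a bolder one. Under \eqref{crit}, the utility that gains from a gamble also gains weight in later decisions. If the weight shifts abruptly enough, no finite leverage can remove the bend in time.

Section \ref{s2} describes the model and states the main theorem. Section \ref{s3} derives the necessary conditions. Section \ref{s4} constructs the utilities and proves the theorem. Section \ref{s5} interprets the result, and Section \ref{s6} concludes.

\section{Financial model and problem formulation}\label{s2}

\subsection{The financial model}
Fix $T>0$. Let $W$ be a Brownian motion and let $I$ be an independent, observable Markov chain on $\{0,1\}$. The chain jumps from $i$ to $\hat\imath=1-i$ at rate $\lambda_i\ge0$. Its transition probabilities over a period of length $\tau$ satisfy
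\[
\dot p_{ij}(\tau)=\lambda_i\big(p_{\hat\imath j}(\tau)-p_{ij}(\tau)\big),\qquad 0\le \dot p_{i\hat\imath}=-\dot p_{ii}\le\lambda_i .
\]
In regime $i$ the bond earns the rate $r_i$, and the stock has drift $\mu_i$ and volatility $\sigma_i>0$. We write $\theta_i=(\mu_i-r_i)/\sigma_i$.

\subsection{The wealth process and trading strategy}
A strategy is a Borel function $\pi(t,x,i)$ giving the amount held in the stock. Wealth follows
\begin{equation}\label{sde}
dX_t=r_{I_t}X_t\,dt+\sigma_{I_t}\pi(t,X_t,I_t)\,(\theta_{I_t}\,dt+dW_t).
\end{equation}
We use the admissible class of \citet{CGL24}.

\begin{definition}
A strategy is \emph{admissible} if $|\pi(t,x,i)|\le C_\pi x$ for some constant $C_\pi$, and \eqref{sde} has a pathwise unique strong solution from every $(t,x,i)$ with $x>0$.
\end{definition}

For each $\alpha\in\mathbb R$, the strategy $\pi^\alpha(t,x,i)=\alpha x/\sigma_i$ is admissible.

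\subsection{The objective and equilibrium strategies}
Call $u\in C^\infty(0,\infty)$ a \emph{regular utility} if $u'>0$ and $-xu''(x)/u'(x)$ lies between two positive constants. For regular utilities $u_0,u_1$, the objective is
\begin{equation}\label{obj}
J^\pi(t,x,i)=\sum_{j}p_{ij}(T-t)\,u_j^{-1}\Big(\E\big[u_j(X_T)\mid X_t=x,\ I_t=i,\ I_T=j\big]\Big).
\end{equation}
Here and below, terms with $p_{ij}=0$ are omitted. Let $\pi'\oplus_s\pi$ be the strategy that follows $\pi'$ before time $t+s$ and $\pi$ afterwards.

\begin{definition}
An admissible $\pi$ is an \emph{equilibrium} if
\begin{equation}\label{eq}
\limsup_{s\downarrow0}\frac{J^{\pi'\oplus_s\pi}(t,x,i)-J^\pi(t,x,i)}{s}\le0
\end{equation}
for all $t<T$, $x>0$, $i\in\{0,1\}$ and all admissible $\pi'$. For $\eta\ge0$, it is an \emph{$\eta$-equilibrium} if at all these points the left side of \eqref{eq} is at most $\eta x$ for every $\pi'=\pi^\alpha$, $\alpha\in\mathbb R$.
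\end{definition}

An equilibrium is an $\eta$-equilibrium for every $\eta\ge0$. Our main result is the following.

\begin{theorem}\label{main}
Assume that $r_0<r_1$, $\lambda_0>0$ and $\mu_0\ne r_0$. Let the other market coefficients and $T>0$ be arbitrary. Then there are regular utilities $u_0,u_1$ and a number $\eta>0$ such that no admissible strategy is an $\eta$-equilibrium. In particular, no admissible strategy is an equilibrium.
\end{theorem}

\begin{remark}
The market in the numerical section of \citet{CGL24} satisfies these assumptions, with the bear regime as regime $0$. Some assumptions on the market are needed. If $\lambda_0=\lambda_1=0$, the problem is Merton's. If both risk premia vanish, then $\pi=0$ is an equilibrium by Jensen's inequality.
\end{remark}

\begin{remark}
Given $I_T=j$, the chain leaves $i$ at the rate $\lambda_ip_{\hat\imath j}/p_{ij}$. The generator in the arXiv version of \citet{CGL24} contains the unconditional rate instead. We take the objective \eqref{obj} exactly as defined there and use no result of that paper.
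\end{remark}

\section{Necessary conditions}\label{s3}

From now on $\lambda_0>0$. Replacing $X_t$ by $e^{r_0(T-t)}X_t$ leaves terminal wealth unchanged and alters $\eta$ only by a bounded factor. We may therefore assume that $r_0=0$ and $r_1=r>0$. Time is measured by $\tau=T-t$.

\subsection{Properties of admissible strategies}
Fix regular utilities and an admissible $\pi$. Put $A_j=-u_j''/u_j'$ and
\begin{gather*}
h^{ij}(\tau,x)=\E\big[u_j(X_T)\one_{\{I_T=j\}}\mid X_{T-\tau}=x,\ I_{T-\tau}=i\big],\\
f^{ij}=h^{ij}/p_{ij},\qquad c^{ij}=u_j^{-1}(f^{ij}),\qquad V^i=\sum_jp_{ij}c^{ij}.
\end{gather*}
Thus $V^i(\tau,x)=J^\pi(T-\tau,x,i)$. Let $X^i_s$, $0\le s\le\tau$, be wealth after a time $s$, starting from $(\tau,x)$, when the regime is frozen at $i$. This process is strong Markov because its equation is well posed \citep[Section 6.2]{SV79}.

\begin{lemma}\label{basic}
{\rm(i)} Wealth is almost surely nondecreasing in its initial value. Each $h^{ij}$ is continuous, nondecreasing in $x$, and of polynomial growth in $x+1/x$. For $0\le s\le\tau$,
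\begin{equation}\label{switch}
h^{ij}(\tau,x)=e^{-\lambda_is}\,\E h^{ij}(\tau-s,X^i_s)+\int_0^s\lambda_ie^{-\lambda_iv}\,\E h^{\hat\imath j}(\tau-v,X^i_v)\,dv .
\end{equation}
{\rm(ii)} Let $\E'$ denote expectation given the whole path of $I$ and the path of $W$ up to $t$. For $t'\ge t$ and $n>0$,
\begin{equation}\label{NA}
\E'\log X_{t'}\le\log X_t+\int_t^{t'}\big(r_{I}+\tfrac12\theta_I^2\big),\qquad
\E'X_{t'}^{-n}\ge X_t^{-n}\exp\Big(-\int_t^{t'}\big(nr_I+\tfrac12\theta_I^2\big)\Big).
\end{equation}
The same bounds hold for the frozen processes.
\end{lemma}

\begin{proof}
Since $\pi/x$ is bounded, the ratio of wealth to initial wealth has bounded moments of each positive and negative order. This gives the growth bound and justifies the expectations below.

By pathwise uniqueness, solutions started at $x<x'$ coincide once they meet. Hence $X\le X'$. If $\mathcal H$ is the state price density, then $\E[\mathcal H_T(X_T'-X_T)]=x'-x$. The Cauchy--Schwarz inequality gives $\E|X_T'-X_T|^{1/2}\le C|x'-x|^{1/2}$. Together with the moment bounds, this shows that $h^{ij}(\tau,\cdot)$ is continuous, uniformly in $\tau$. Formula \eqref{switch} is the Markov property at the first switch or at $s$, whichever comes first. It yields continuity in $\tau$.

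For (ii), put $\alpha=\sigma_i\pi/x$. The drift of $\log X$ is $r_i+\alpha\theta_i-\frac12\alpha^2$. The relative drift of $X^{-n}$ is $-nr_i-n\alpha\theta_i+\frac12n(n+1)\alpha^2$. Optimize each over $\alpha$.
\end{proof}

\subsection{Conditions satisfied by every equilibrium}
For $\tau>0$, define the continuous functions
\begin{equation}\label{B}
B^i=\sum_j\Big[\dot p_{ij}\,c^{ij}+\lambda_i\,\frac{h^{\hat\imath j}-p_{\hat\imath j}f^{ij}}{u_j'(c^{ij})}\Big]-\eta x .
\end{equation}
A \emph{bond path} of regime $i$ is a curve $\tau\mapsto(\tau,x_0e^{-r_i\tau})$.

\begin{theorem}\label{nec}
Let $\pi$ be an $\eta$-equilibrium. The following statements hold for $0<\tau<T$.

{\rm(a)} Along a bond path of regime $i$, the lower left derivative of $V^i$ is at least $B^i$.

{\rm(b)} Let $\varphi$ be smooth, and let $V^0-\varphi$ have a local minimum at $(\tau,x)$ relative to times $\tau'\le\tau$. If $K>\max_jA_j(c^{0j})/p_{0j}$ at this point, then at this point
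\[
\varphi_\tau\ge\theta_0\alpha x\varphi_x+\tfrac12\alpha^2x^2(\varphi_{xx}-K\varphi_x^2)+B^0\qquad\text{for all }\alpha\in\mathbb R .
\]

{\rm(c)} Locally, $V^0$ is semiconcave in $x$ and each $c^{0j}$ is Lipschitz in $x$. For almost every $\tau$, as measures in $x$,
\[
V^0_{xx}\le\sum_jp_{0j}A_j(c^{0j})\,(c^{0j}_x)^2 .
\]
\end{theorem}

By continuity, the inequality in (a) can be integrated. We may start the integration from the value $x_0$ at $\tau=0$, since $V^i\ge p_{ii}c^{ii}\to x_0$.

\begin{proof}
\step{Step 1: Expansion of the objective.}
Let $G_s=\exp(\alpha W_s+(r_i+\alpha\theta_i-\frac12\alpha^2)s)$ and $\bar f^j=\E f^{ij}(\tau-s,xG_s)$. Under $\pi^\alpha\oplus_s\pi$, the value $h^{ij}(\tau,x)$ is replaced by
\[
e^{-\lambda_is}p_{ij}(\tau-s)\bar f^j+\lambda_ish^{\hat\imath j}+o(s)
=p_{ij}(\tau)\bar f^j+\lambda_is\,(h^{\hat\imath j}-p_{\hat\imath j}f^{ij})+o(s).
\]
Since $u_j^{-1}$ is smooth and $\bar f^j\to f^{ij}$, the definition of an $\eta$-equilibrium gives
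\begin{equation}\label{E}
\limsup_{s\downarrow0}\frac1s\Big[\sum_jp_{ij}(\tau-s)\,u_j^{-1}(\bar f^j)-V^i(\tau,x)\Big]\le-B^i(\tau,x).
\end{equation}
The choice $\alpha=0$ proves (a).

\step{Step 2: Proof of (b).}
Let $i=0$. Truncating $G_s$ to $[1-s^{1/3},1+s^{1/3}]$ changes $\bar f^j$ by $o(s)$, so we use the truncated variable from now on. Put $\zeta_j=c^{0j}(\tau-s,xG_s)$ and $\zeta=V^0(\tau-s,xG_s)$. The oscillations of these variables tend to zero. For each $\nu>0$ and small $s$, Taylor's formula gives the estimate of \citet{P64},
\begin{equation}\label{pratt}
u_j^{-1}\big(\E u_j(\zeta_j)\big)\ge\E\zeta_j-\tfrac12\big(A_j(c^{0j})+\nu\big)\Var\zeta_j .
\end{equation}
Both $\zeta_j$ are nondecreasing functions of $G_s$, so their covariance is nonnegative. Hence $\sum_jp_{0j}(\tau-s)^2\Var\zeta_j\le\Var\zeta$. For some $K'<K$ and small $s$, the sum in \eqref{E} is therefore at least
\[
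\E\zeta-\tfrac12K'\Var\zeta-o(s)\ \ge\ -K^{-1}\log\E e^{-K\zeta}-o(s).
\]
The last expression is monotone in $\zeta$. Replace $V^0$ by $\varphi+(V^0-\varphi)(\tau,x)$ and expand in $s$. This proves (b).

\step{Step 3: Proof of (c).}
Fix a compact rectangle and a constant $K$ that is valid on all of it. Letting $\alpha\to\infty$ in (b) gives $\varphi_{xx}\le K\varphi_x^2$. As usual for unbounded volatility controls \citep[Chapter 4]{Ph09}, it follows that $v=-e^{-KV^0}$ is concave in $x$. Indeed, suppose that concavity fails at an interior time $\tau'$. Then there is a strictly convex quadratic $\phi$ such that $v(\tau',\cdot)-\phi$ attains its minimum over some interval only in the interior. For large $n$, the function $v-\phi+n(\tau-\tau')^2$ has an interior local minimum. This supplies a test function with $\varphi_{xx}>K\varphi_x^2$, a contradiction.

Thus $V^0$ is locally semiconcave and Lipschitz in $x$. Its nondecreasing summands $p_{0j}c^{0j}$ are then Lipschitz as well. Define
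\[
R_s(\tau,x)=\frac1s\Big[\E\zeta-V^0(\tau,x)-\frac12\sum_jp_{0j}\big(A_j(c^{0j})+\nu\big)\Var\zeta_j\Big].
\]
By \eqref{E} and \eqref{pratt}, $\limsup_sR_s\le-B^0$ pointwise. By semiconcavity and (a), $R_s$ is locally bounded above, uniformly in small $s$. Integrate against a nonnegative test function in $(\tau,x)$ and apply the reverse Fatou lemma. The terms $s^{-1}(\E\zeta-V^0)$ converge as distributions. After a shift of $\tau$ by $s$, the terms $s^{-1}\Var\zeta_j$ converge boundedly and almost everywhere to $\alpha^2x^2(c_x^{0j})^2$. We obtain, in distributions,
\[
-V^0_\tau+\theta_0\alpha xV^0_x+\tfrac12\alpha^2x^2\Big[V^0_{xx}-\sum_jp_{0j}\big(A_j(c^{0j})+\nu\big)(c^{0j}_x)^2\Big]\le-B^0 .
\]
Divide by $\alpha^2$, let $\alpha\to\infty$, and let $\nu\to0$. A countable dense family of test functions in $x$ gives the statement for almost every $\tau$.
\end{proof}

\section{Two utilities without an equilibrium}\label{s4}

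We first define the utilities. We then show that near wealth $1$, in regime $0$, the behavior of any equilibrium in regime $1$ matters only through small errors. Finally we derive a contradiction in a narrow range of wealth.

\subsection{The special utilities}
Write $\lambda=\lambda_0$ and $\bar w=10^5$. Let $M\ge1$ be a constant, to be chosen in Section \ref{final}. For a small $\eps<T/2$, set
\[
\kappa=|\theta_0|\sqrt\eps,\quad \rho=\eps^{1/4},\quad \Gamma=\eps^{-100},\quad q=r\Gamma,\quad N=q\eps,\quad \iota=\frac{\log\Gamma}{\Gamma},\quad \eta=\Gamma^{-2}.
\]
We use three coordinates for wealth:
\[
z=z(x)=x^{-\Gamma},\qquad y=y(x)=\frac{1-z}{\kappa},\qquad \xi=\xi(x)=\frac{\Gamma(x-1)}{\kappa}.
\]
For bounded $\xi$ we have $y=\xi-\frac12\kappa\xi^2+O(\kappa^2)$. If $z(x')/z(x)$ is at most a fixed power of $\Gamma$, then $x'\ge x(1-C\iota)$. Also $-\log x\le z/\Gamma$.

Throughout, $\eps$ is sufficiently small. Constants $C$, and the terms $O(\cdot)$ and $o(\cdot)$ as $\eps\to0$, may depend on the market and on the fixed constants of the construction. They are uniform in the strategy and in the points considered.

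\step{The utility $u_0$.} Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $0\le\chi'\le1$, and $\chi'=1$ on $[1,\infty)$. Put
\[
\ell(y)=\int_y^\infty e^{-\chi(Mv)}dv,\qquad L(z)=\eps^2z+\kappa\Big[\ell\Big(\frac{1-z}\kappa\Big)-\ell\Big(\frac1\kappa\Big)\Big],
\]
and let $P_0(x)=L(z(x))$ and $u_0=\rho\log x-P_0$. The function $\ell$ is convex and decreasing, with $\ell\le2|\ell'|/M$ on $[0,\infty)$. The function $L$ is convex and increasing, with $L(0)=0$ and $L'\ge C^{-1}$ on $[1-8\kappa,\infty)$. Direct computation gives
\begin{gather}
(z-1)^++\eps^2z\le L(z)\le\min\{2z,\ (z-1)^++\eps^2z+2\kappa\},\label{L}\\
xu_0'(x)=\Gamma zL'(z)+\rho\ge\Gamma L(z)+\rho,\qquad xA_0(x)\le\Gamma+1+\frac{M\Gamma}{\kappa}\one_{\{x>1\}}.\label{u0}
\end{gather}

\step{The utility $u_1$.} Define $k_0<k_1$ by $Nz(k_0)=4$ and $Nz(k_1)=1$. Consider the continuous function of $x$ that
\begin{itemize}
\item equals $Nz$ up to $k_0$, and is affine on $[k_0,k_1]$ with value $1$ at $k_1$;
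\item then has slope $-\lambda\eps\Gamma\kappa/\bar w$ until it reaches the value $1-\kappa$;
\item then has slope $-\lambda\eps\Gamma\kappa^2$ until it meets $Nz$, and equals $Nz$ from there on.
\end{itemize}
This function is convex, and its four corners lie in $[1,1+C\eps^{-2}/\Gamma]$. Its slope on $[k_0,k_1]$ is $-S$, where $S/\Gamma\to3/\log4>2$. Smooth each corner from above within an interval of length $\Gamma^{-2}$, preserving convexity. Call the result $P_1$, and put $u_1=\rho\log x-P_1$. Then
\begin{equation}\label{P1}
Nz\le P_1\le Nz+5\cdot\one_{\{x\le1+\eps^4\}},\qquad P_1=Nz\ \text{ where }Nz\ge5.
\end{equation}
To a certainty equivalent $c$ we attach a \emph{level} $\Lambda=(1+u_1(c))/\kappa$ and a \emph{weight} $w=\lambda\eps\Gamma/u_1'(c)$. Both increase with $c$. The two middle corners lie at the levels $0$ and $1$, up to $o(\kappa^2)$. Hence
\begin{equation}\label{w}
\begin{aligned}
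\Lambda\le-\tfrac14&\ \Longrightarrow\ w\le C\eps,\quad P_1(c)\le5Nz(c),\quad cu_1'(c)\ge\tfrac12\Gamma Nz(c);\\
\Lambda\le1-\kappa^2&\ \Longrightarrow\ w\le\bar w/\kappa;\\
\Lambda\ge\tfrac12&\ \Longrightarrow\ w\ge\bar w/(2\kappa);\\
\Lambda\ge1+\kappa^2&\ \Longrightarrow\ w\ge1/(2\kappa^2).
\end{aligned}
\end{equation}

The relative risk aversion of each $u_j$ is continuous and positive. It tends to $\Gamma+1$ at zero and to $1$ at infinity. So both utilities are regular.

For every admissible strategy, \eqref{NA} gives
\begin{equation}\label{loss}
\E[P_j(X_T)\mid I_T=j]\le-f^{ij}+\rho\log x+C\rho\tau=P_j(c^{ij})+\rho\log\frac{x}{c^{ij}}+C\rho\tau .
\end{equation}
Both $u_0$ and the majorant $\rho\log x-Nz$ of $u_1$ are concave in $\log x$. Therefore
\begin{equation}\label{upper}
c^{i0}\le xe^{C\tau},\qquad c^{i1}\le\max\{1+\eps^4,\ xe^{C\tau}\}.
\end{equation}

\subsection{A priori estimates}
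For the rest of this section, suppose that $\pi$ is an $\eta$-equilibrium for $u_0,u_1$. Define a clock $\vartheta(\tau)$ by
\[
1+\kappa\vartheta(\tau)=\frac{e^{\lambda\tau}p_{01}(\tau)}{\lambda\eps}=\frac\tau\eps\,\big(1+O(\tau)\big).
\]
It is strictly increasing. Let $\vartheta(\bar\tau)=3$, so that $\bar\tau=\eps(1+O(\kappa))$. Only times $\tau\le\bar\tau$ will be used. Put
\[
H(z)=(z-1)^++\eps^{1/3},\qquad g(\tau)=\rho+\frac{\eps^2q}{2+q\tau}.
\]
Note that $\int_0^{\bar\tau}g\le C\rho\eps$, and that $g\le2\rho$ for $\tau\ge\eps^{3/2}$.

\begin{proposition}\label{apriori}
For $\tau\le\bar\tau$ and all $x>0$,
\begin{gather}
-h^{0j}\le2H(z)\qquad(j=0,1),\label{H}\\
-h^{10}\le Cg(\tau)(1+z),\qquad -h^{11}\le Ne^{-q\tau}z+C\eps g(\tau)(1+z).\label{R1}
\end{gather}
Moreover, with $\mathcal R=\{z\ge1+\eps^{1/3}\}\cup\{y\le6,\ \tau\le\eps/2\}$,
\begin{align}
-\frac{e^{\lambda\tau}h^{01}}{\lambda\eps}&\le\E z(X^0_\tau)+C\rho\eps(1+z)&&\text{if }y\le6,\label{bold}\\
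z(c^{00})&\le z\,(1+C\tau\log\Gamma+C\rho\eps)&&\text{on }\mathcal R.\label{timid}
\end{align}
\end{proposition}

To prove the proposition, we first treat regime $1$.

\begin{lemma}\label{reg1}
If \eqref{H} holds for all $\tau\le\tau'$, where $\tau'\le\bar\tau$, then so does \eqref{R1}.
\end{lemma}

\begin{proof}
We work on the set $\{\tau\le\tau',\ xe^{r\tau}\le e^{2r\eps}\}$, which is a union of bond paths of regime $1$. Suppose that $\lambda_1>0$. If $\lambda_1=0$, then $h^{10}=0$, $V^1=c^{11}$ and $B^1=-\eta x$. In that case the bounds on $B^1$ below are trivial, and Steps 2, 4 and 5 apply without the terms containing $c^{10}$.

\step{Step 1: Comparison of $c^{10}$ with $c^{11}$.}
Let $\mathcal I=\int_0^\tau\E z(X^1_s)\,ds$. By \eqref{switch} and \eqref{H}, $-h^{10}\le C(\mathcal I+\tau)$. By \eqref{NA}, $\E z(X_s^1)\le Ce^{q(\tau-s)}\E z(X^1_\tau)$.

Consider the regime path with no switch. Consider also the paths with two switches, the first at a time $s\le\tau-1/q$ and the second during the last $1/q$ units of time. By \eqref{NA}, these paths give
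\[
C\,\E[z(X_T);I_T=1]\ge\E z(X^1_\tau)+q^{-1}\int_0^{(\tau-1/q)^+}\E z(X^1_s)\,ds .
\]
Also $N\E[z(X_T);I_T=1]\le C\rho\eps-h^{11}$, by \eqref{P1} and \eqref{loss}. Hence
\begin{equation}\label{cross}
-h^{10}\le C\tau+C\min\{q,\tau e^{q\tau}\}\,N^{-1}(C\rho\eps-h^{11}).
\end{equation}
Since $-h^{11}\le CN(1+z(c^{11}))$, it follows that $-f^{10}\le Cq^2(1+z(c^{11}))$. By \eqref{L}, the same bound holds for $z(c^{10})$. Thus
\begin{equation}\label{order}
c^{10}\ge(1-C\iota)\min\{c^{11},1\}.
\end{equation}
We also have $f^{1j}\le\rho\log c^{1j}$ and $c\,u_j'(c)\ge\rho$. Inserting these facts and \eqref{H} into \eqref{B} gives
\begin{equation}\label{B1}
-B^1\le\eta x+C\iota\,c^{11}+C\sum_j\Big[(c^{1j}-1)^++\frac{H(z)}{u_j'(c^{1j})}\Big].
\end{equation}

\step{Step 2: The region $z\le z_1(\tau):=\eps^{10}+q\tau^{3/2}$.}
By \eqref{upper} and \eqref{B1}, $-B^1\le C(\eps^{1/12}+z/\rho)$ everywhere. Theorem \ref{nec}(a) gives $V^1\ge xe^{r\tau}-C\eps^{1/12}\tau-Cz/(q\rho)$. If $z\le z_1(\tau)$, then $x\ge1-\iota$, and so
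\begin{equation}\label{near}
V^1\ge x\big(1+\tfrac34r\tau-\eps/\Gamma\big).
\end{equation}

\step{Step 3: The region $z\ge z_1(\tau)$.}
Here $x\le1+\iota$ and
\begin{equation}\label{z1}
\frac{z}{1+q\tau}\ge C^{-1}\max\{\tau^{1/2},\ \eps^{10}\Gamma^{-1/3}\}.
\end{equation}
Put $\omega=L(z/3)/(1+q\tau)$. Consider the paths with a single switch, made within the first $\min\{\tau,1/q\}$ units of time. By \eqref{NA} and Jensen's inequality, they give $\E[P_0(X_T)\mid I_T=0]\ge\omega/C$.

If $z\ge6$, then $L(z/3)\ge z/6$. If $z<6$, then $\tau\le C\Gamma^{-2/3}$ and $L(z/3)\ge\eps^2z/3$. In both cases \eqref{z1} shows that $\tau=o(\omega)$ and $H(z)/(\Gamma\omega)\le C(\tau+\Gamma^{-1/2})$. It follows that $P_0(c^{10})\ge\omega/C$: this is clear if $c^{10}\le x$, and follows from \eqref{loss} otherwise. By \eqref{L} and \eqref{u0},
\begin{equation}\label{c10}
c^{10}\le x(1+C\iota),\qquad H(z)/u_0'(c^{10})\le Cx(\tau+\Gamma^{-1/2}).
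\end{equation}
Suppose in addition that
\begin{equation}\label{star}
z(c^{11})\ge\eps^9z/(1+q\tau).
\end{equation}
Then $c^{11}\le x(1+C\iota)$, and $Nz(c^{11})>5$ by \eqref{z1}. Hence $c^{11}u_1'(c^{11})\ge\Gamma Nz(c^{11})$, and $H(z)/u_1'(c^{11})\le Cx\eps^{-19}/\Gamma$. Under \eqref{star}, therefore,
\begin{equation}\label{B2}
-B^1\le Cx(\tau+\Gamma^{-1/2}).
\end{equation}

\step{Step 4: Times $\tau\le\tau_0:=8q^{-1}\log(1/\eps)$.}
If $z\ge2\eps^{10}$, then $z\ge z_1(\tau)$, and \eqref{star} holds. Indeed, if $c^{11}\ge x$, then \eqref{NA}, \eqref{P1} and \eqref{loss} give $Nz(c^{11})+6\ge\frac12N\eps^8z$.

If $z\ge2\eps^2$, we may thus integrate \eqref{B2} along the whole bond path. Using \eqref{upper} for $c^{10}$, we get $c^{11}\ge xe^{r\tau}(1-\Gamma^{-4/3})$. By \eqref{P1}, and by monotonicity in $x$ when $z<2\eps^2$,
\begin{equation}\label{layer}
-h^{11}\le Ne^{-q\tau}\big[z+C\eps^2(1+z)\big]\qquad(\tau\le\tau_0,\ x>0).
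\end{equation}

\step{Step 5: A barrier.}
Let $m(\tau)=e^{-q\tau/2}+\eps^2/(2+q\tau)$ and $\beta=x\,(2m(\tau))^{-1/\Gamma}$. Then $x(1-C/\Gamma)\le\beta\le x(1+C\iota)$. Since $-\dot m\le qm/2$, the derivative of $\beta$ along a bond path is at most $-r\beta/2$.

We claim that $V^1>\beta$. On each bond path this holds near $\tau=0$. Suppose that there is a first point with $V^1=\beta$. By \eqref{near}, this point has $z\ge z_1(\tau)$, so $\beta\le1+C\iota$. By \eqref{order}, $c^{11}\le\beta(1+C\eps\iota)$. Hence $z(c^{11})\ge mz$, which implies \eqref{star}. Now \eqref{B2} gives $B^1>-r\beta/2$. This contradicts Theorem \ref{nec}(a) at a first point of contact.

Let $x\le1$. If $z\ge z_1(\tau)$, the claim and \eqref{c10} give $c^{11}\ge\beta(1-C\eps\iota)$. Thus $z(c^{11})\le3mz$, while $Nmz\ge1$ by \eqref{z1}. If $z\le z_1(\tau)$, then \eqref{near} and \eqref{upper} give $c^{11}\ge x(1+\frac23r\tau-1/\Gamma)$, so $z(c^{11})\le Cmz$. In this second case $c^{11}>1+\eps^4$ when $\tau\ge\eps^3$, and $Nm\ge\frac12$ when $\tau\le\eps^3$. In all cases, \eqref{P1} yields
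\begin{equation}\label{tail}
-h^{11}\le CNm(\tau)(1+z).
\end{equation}
By monotonicity, this extends to $x>1$.

\step{Step 6: Conclusion.}
For $\tau\ge\tau_0$ we have $Nm\le C\eps g$. The bound on $h^{11}$ in \eqref{R1} now follows from \eqref{layer} and \eqref{tail}. For $h^{10}$ and $x\le1$, use \eqref{cross}. Take the factor $\tau e^{q\tau}$ with \eqref{layer} when $\tau\le\tau_0$, and the factor $q$ with \eqref{tail} when $\tau\ge\tau_0$. Monotonicity covers $x>1$.
\end{proof}

From now on we write $Z_s=z(X^0_s)$ and $Y_s=y(X^0_s)$.

\begin{proof}[Proof of Proposition \ref{apriori}]
\step{Step 1: Bounds valid for every strategy.}
Let $y\le6$. In \eqref{loss}, keep only the paths with one switch when $j=1$, and only the path with no switch when $j=0$. Using \eqref{NA} and $e^{\lambda\tau}p_{00}=1+O(\eps^2)$, we obtain
\begin{gather}
-\frac{e^{\lambda\tau}h^{01}}{\lambda\eps}\ge\int_0^\tau qe^{-(q+C)v}\,\E Z_{\tau-v}\,dv-C\rho\tau,\label{Ua}\\
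\E L(Z_\tau)\le(1+C\eps^2)\Big[L(z(c^{00}))+\rho\log\frac{x}{c^{00}}+C\rho\eps\Big].\label{Ub}
\end{gather}
We have $\E Z_s\ge ze^{-C\eps}$. So \eqref{Ub}, Jensen's inequality and the lower bound on $L'$ give
\begin{equation}\label{c00}
z(c^{00})\ge z(1-C\eps),\qquad u_0'(c^{00})\ge\frac{\Gamma z}{Cx},\qquad f^{00}\le0 .
\end{equation}
By \eqref{Ua},
\[
-f^{01}\ge(1-C\eps)\,\eps z\,\frac{1-e^{-q\tau}}{\tau}-C\rho\eps .
\]
The fraction decreases in $\tau$. On $\mathcal R$, the level of $c^{01}$ is therefore below $-1$, and $-f^{01}\ge Nz/(C(1+q\tau))$. By \eqref{w}, on $\mathcal R$,
\begin{equation}\label{c01}
c^{01}\le x(1+C\iota),\qquad u_1'(c^{01})\ge\frac{\Gamma Nz}{Cx(1+q\tau)}.
\end{equation}

\step{Step 2: Consequences of \eqref{H}.}
Assume \eqref{H} for $\tau\le\tau'$, so that \eqref{R1} holds there. Let $y\le6$. By \eqref{loss} and \eqref{H}, $\E Z_\tau\le C(1+z)$. By \eqref{NA}, $\E Z_{\tau-v}\le e^{Cv}\E Z_\tau$. Insert \eqref{R1} into
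\[
e^{\lambda\tau}h^{01}(\tau,x)=\int_0^\tau\lambda e^{\lambda v}\,\E h^{11}(v,X^0_{\tau-v})\,dv .
\]
This gives \eqref{bold}. It also gives $-f^{01}\le CNz$, and so $c^{01}\ge x(1-C/\Gamma)$.

On $\mathcal R$, the last bound together with \eqref{R1}, \eqref{c00} and \eqref{c01} shows that $B^0\ge-Cx(1+g(\tau))/\Gamma$. Hence $V^0\ge x-Cx(\tau+\rho\eps)/\Gamma$. Subtracting $p_{01}c^{01}$ and using \eqref{c01} proves \eqref{timid}.

\step{Step 3: Continuation.}
By \eqref{timid} and \eqref{L}, $-h^{00}\le z-1+C\kappa z\le\frac32(z-1)$ for $z\ge1+\eps^{1/3}$. By \eqref{bold}, $-h^{01}\le C\eps(1+z)$ for $y\le6$. Monotonicity now improves \eqref{H} to $-h^{0j}\le\frac32H(z)$ for all $x$. This improved bound also holds at $\tau=0$.

If it holds at $\tau'$, then \eqref{switch} and the leverage bound give
\[
-h^{0j}(\tau'+s,x)\le\tfrac32H(z)+C'\sqrt s\,(1+z).
\]
Here $C'$ depends on $\pi$ and $\eps$ but not on $x$. So \eqref{H} holds slightly beyond $\tau'$. Since \eqref{H} is a closed condition, it holds up to $\bar\tau$.
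\end{proof}

\subsection{The critical wealth range}
Call $\{|y|\le5,\ \eps^{3/2}\le\tau\le\bar\tau\}$ the \emph{window}. We measure the two evaluations in regime $0$ on the scale of $y$:
\[
a=y(c^{00}),\qquad b=\frac1\kappa\Big(1+\frac{e^{\lambda\tau}h^{01}}{\lambda\eps}\Big),\qquad \gamma=\frac{b-y}\kappa,\qquad \gamma^*=\sup_{s\le\tau}\frac{\E Y_s-y}{\kappa}.
\]
These are regarded as functions of $(\tau,y)$. Thus $\gamma$ measures what $u_1$ gains from investing in the stock. By \eqref{NA}, $\gamma^*\le z$ at every wealth. From now on, $\Lambda$ and $w$ denote the level and weight of $c^{01}$. Then
\begin{equation}\label{level}
\Lambda=\frac{b+\vartheta}{1+\kappa\vartheta}.
\end{equation}

In the window, \eqref{H} and \eqref{c00} give $z(c^{00})=1+o(1)$ and $a\le y+C\kappa$. Since $\rho\eps=o(\kappa^2)$, we have there
\begin{equation}\label{W}
\E\ell(Y_\tau)\le\ell(a)+o(\kappa),\qquad a-o(\kappa)\le b\le y+\kappa\gamma^*+o(\kappa).
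\end{equation}
The first inequality is \eqref{Ub}. With Jensen's inequality it gives $\E Y_\tau\ge a-o(\kappa)$, and then \eqref{bold} gives the lower bound on $b$. The upper bound on $b$ is \eqref{Ua}.

The next lemma says that a value once secured for $u_0$ is never lost for $u_1$.

\begin{lemma}\label{hold}
Let $(\tau',y)$ lie in the window, and suppose that $a(\tau',y)\ge y_*-o(\kappa)$, where $|y_*|\le6$. Then at $(\tau,y)$, for all $\tau\in[\tau',\bar\tau]$,
\[
b\ge y_*-o(\kappa),\qquad y_*-a\le o(\kappa)+2w\,\big(b-y_*+o(\kappa)\big).
\]
\end{lemma}

\begin{proof}
Fix $\nu>0$, and let $x$ be the wealth with coordinate $y$. Define $\underline x$ by $y(\underline x)=y_*-\nu\kappa$. Let $\underline h$ solve $\dot{\underline h}=\lambda(h^{11}(\tau,x)-\underline h)$. Form $\underline b$ from $\underline h$ as $b$ is formed from $h^{01}$, and choose the initial value so that $\underline b(\tau')=y_*-2\nu\kappa$. By \eqref{R1} and \eqref{loss}, $|h^{11}|\le C\rho\eps$. Hence $\underline b=y_*-2\nu\kappa+o(\kappa)$ throughout.

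Put $\psi=u_1^{-1}$, $\underline f=\underline h/p_{01}$ and
\[
\Delta(\tau)=p_{00}\,(c^{00}-\underline x)+p_{01}\,\big(\psi(f^{01})-\psi(\underline f)\big).
\]
By \eqref{W}, $c^{00}\ge\underline x$ implies $b>\underline b$, that is, $f^{01}>\underline f$. Consequently $\Delta(\tau')\ge\nu\eps/(C\Gamma)$, and $f^{01}\ge\underline f$ whenever $\Delta\ge0$.

Let $\Xi(f)=\dot p_{01}\psi(f)+\lambda\psi'(f)(h^{11}-p_{11}f)$. The term $j=1$ of $B^0$ is $\Xi(f^{01})$, and the time derivative of $p_{01}\psi(\underline f)$ is $\Xi(\underline f)$. Since $\psi$ is convex, for $f\le-\frac12$ we have
\[
\Xi'(f)=-\lambda p_{01}\psi'(f)+\lambda\psi''(f)(h^{11}-p_{11}f)\ge-\lambda p_{01}\psi'(f).
\]
In the window $f^{01}\le-\frac12$. While $\Delta\ge0$, Theorem \ref{nec}(a) therefore bounds the lower left derivative of $\Delta$ from below by
\[
-\lambda\Delta+\lambda p_{10}(c^{00}-\underline x)+\lambda\frac{h^{10}-p_{10}f^{00}}{u_0'(c^{00})}-\eta x\ \ge\ -\lambda\Delta-\frac{C\rho}{\Gamma}.
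\]
The last step uses \eqref{R1} and \eqref{c00}. As $\rho\to0$, it follows that $\Delta$ stays positive up to $\bar\tau$. Thus $b\ge\underline b$. By convexity of $\psi$,
\[
p_{00}(\underline x-c^{00})\le\frac{h^{01}-\underline h}{u_1'(c^{01})}\le\frac\kappa\Gamma\,w\,(b-\underline b).
\]
Between $c^{00}$ and $\underline x$, the derivative of $y(\cdot)$ is $(1+o(1))\Gamma/\kappa$. Since $\nu$ is arbitrary, both assertions follow.
\end{proof}

By \eqref{timid}, $a\ge y-o(\kappa)$ at $\tau=\eps^{3/2}$. Lemma \ref{hold} with $y_*=y$ gives, throughout the window,
\begin{equation}\label{W4}
-o(1)\le\gamma\le2,\qquad y-a\le o(\kappa)+2\kappa w\,(\gamma+o(1)).
\end{equation}
Combining this with \eqref{level} and the first line of \eqref{w}, we get
\begin{equation}\label{W5}
a\ge y-o(\kappa)\qquad\text{if }y+\vartheta\le-\tfrac12 .
\end{equation}

The last lemma bounds the gain of $u_1$ wherever $u_0$ has lost little and is very risk averse.

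\begin{lemma}\label{gain}
There is an absolute constant $C_0$ such that, at every point of the window with $a\ge0$,
\[
\gamma^*\le C_0\,\Theta^{1/3}+o(1),\qquad\text{where }\Theta=(y-a)^++2/M .
\]
\end{lemma}

\begin{proof}
By convexity, $(a-Y_\tau)^+\le\ell(Y_\tau)/|\ell'(a)|$. So \eqref{W} gives $\E(y-Y_\tau)^+\le\Theta+o(1)$.

Restart $W$ at the initial time, and let $d\Q/d\Pp=D=\exp(-\theta_0W_\tau-\frac12\theta_0^2\tau)$. The norm $\|D-1\|_4$ is at most an absolute multiple of $\kappa$. Under $\Q$, the process $X^0$ is a martingale. So $\zeta_s=\kappa^{-1}\log(Z_s/z)$ is a $\Q$-submartingale starting at zero. We have
\[
\zeta_\tau^+\le\frac{(y-Y_\tau)^+}{z},\qquad(\zeta^+_\tau)^2\le\frac{2(y-Y_\tau)^+}{\kappa z}.
\]
Therefore $\E^\Q\zeta^+_\tau\le\E\zeta_\tau^++\|D-1\|_2\|\zeta_\tau^+\|_2\le\Theta+o(1)$. It follows that $\E^\Q|\zeta_s|\le2\Theta+o(1)$, and so
\[
\Pp(|\zeta_s|>\Theta^{1/3})\le2\Theta^{2/3}+o(1).
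\]

Let $R=Z_s/z$. Since $\E[D\log R]\ge0$, we have $\E(1-R)\le\E[D\log R+1-R]$. The integrand is at most $(D-1)\log R$. Maximizing over $R$ shows that it is also at most $D\log D+1-D\le(D-1)^2$. Use the first bound where $|\zeta_s|\le\Theta^{1/3}$ and the second elsewhere. Then
\[
\E(1-R)\le\kappa\Theta^{1/3}\|D-1\|_1+\|D-1\|_4^2\,\big(2\Theta^{2/3}+o(1)\big)^{1/2}.
\]
Finally, $(\E Y_s-y)/\kappa=z\,\E(1-R)/\kappa^2$.
\end{proof}

\subsection{Nonexistence of an equilibrium}\label{final}

\begin{proof}[Proof of Theorem \ref{main}]
Put $d=1/100$ and $\gamma_0=d^2/8$. Choose $\delta\in(0,d/2]$ with $C_0(2\delta)^{1/3}<\gamma_0/2$. Then choose $M\ge2/\delta$ so large that
\[
\omega_M:=C_0(2/M)^{1/3}+2e^{-M\delta/8}<\min\Big\{\frac{\gamma_0}4,\ \frac{\delta}{16\bar w}\Big\}.
\]
We show that the existence of the $\eta$-equilibrium $\pi$ is contradictory for small $\eps$. Define $\tau_1$ by $\vartheta(\tau_1)=-6$. There are five steps.

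\step{Step 1: A gain at $y=-d$.} We prove that
\begin{equation}\label{left}
\gamma(\tau,-d)\ge d/10-o(1)\qquad(\tau_1\le\tau\le\bar\tau).
\end{equation}
Consider the rectangle $\eps/2\le\tau\le\tau_1$, $-1\le\xi\le-d/2$. On it, $|a-y|\le C\kappa$ by \eqref{W5}, so $c^{00}<1$. Also $-3\le f^{01}\le-1-\kappa$. Thus $c^{01}$ lies in the first affine piece, where $P_1(c)=-S(c-k)$ for a constant $k$. In particular, $K=2\Gamma$ is allowed in Theorem \ref{nec}(b).

Since $h^{01}=-\lambda\eps(1+O(\kappa))$, we have
\[
U:=\frac\Gamma\kappa\Big(V^0-p_{00}-p_{01}k+\frac{\lambda\eps}{S}\Big)=\xi(c^{00})+O(\eps)\ge\xi-o(\kappa).
\]
Moreover, $B^0-\dot p_{00}-\dot p_{01}k\ge-o(1/\Gamma)$. Indeed, the part with $j=0$ is at least $-C(\kappa+\rho)/\Gamma$. The part with $j=1$ equals $[(\dot p_{01}-\lambda p_{11})f^{01}+\lambda h^{11}+o(1)]/S$, which is $o(1/\Gamma)$.

Let
\[
\phi=\tfrac12\big(\tau/\eps-\tfrac12\big)(\xi+1)\big(-\tfrac d2-\xi\big).
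\]
Suppose that $U-\xi-\kappa\phi$ attains its minimum over the rectangle at a point with $\tau>\eps/2$ and $-1<\xi<-d/2$. Apply Theorem \ref{nec}(b) with
\[
\varphi=\frac\kappa\Gamma(\xi+\kappa\phi)+p_{00}+p_{01}k,\qquad\alpha=\frac{\theta_0}{2\Gamma}.
\]
Here $\kappa^2\phi_\tau\le\theta_0^2/8$, $\varphi_x=1+O(\kappa)$ and $\varphi_{xx}\ge-\Gamma/2$. After multiplication by $\Gamma/\theta_0^2$, the inequality reads
\[
\tfrac18\ge\tfrac12+\tfrac18\big(-\tfrac12-2\big)-o(1)=\tfrac3{16}-o(1),
\]
which is false. So the minimum is attained where $\phi=0$, and $U\ge\xi+\kappa\phi-o(\kappa)$ on the rectangle.

At $\tau=\tau_1$ and $y=-d$ we have $\phi\to(1-d)d/8>d/10$. Hence $a(\tau_1,-d)\ge-d+\kappa d/10$. Lemma \ref{hold} gives \eqref{left}.

\step{Step 2: Almost no gain at $y=\delta$ before the weight jumps.}
We first show that, at $y=\delta$ and for $\tau_1\le\tau\le\bar\tau$,
\begin{equation}\label{pin}
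a\ge\delta/2\quad\Longrightarrow\quad\gamma\le\omega_M+o(1).
\end{equation}
Put $s_0=\tau-\tau_1=O(\kappa^3)$. For $s\le s_0$, \eqref{NA} gives $(\E Y_s-y)/\kappa\le C\kappa$. With $n=\Gamma/2$, it also gives
\[
\E\big[z-Z_{s_0}+(\sqrt{Z_{s_0}}-\sqrt z)^2\big]=2\sqrt z\,\big(\sqrt z-\E\sqrt{Z_{s_0}}\big)\le C\kappa^3 .
\]
For $s\ge s_0$, the Markov property therefore yields
\[
\frac{\E Y_s-y}{\kappa}\le C\kappa+\E\Big[\gamma^*(\tau_1,Y_{s_0})-\frac{(\sqrt{Z_{s_0}}-\sqrt z)^2}{\kappa^2}\Big].
\]
We bound the integrand on three events.
\begin{itemize}
\item If $|Y_{s_0}-\delta|\ge3$, it is nonpositive, because $\gamma^*\le Z_{s_0}$ and $|1-\sqrt{z/Z_{s_0}}|\ge\kappa$.
\item If $\delta/4\le Y_{s_0}\le4$, it is at most $C_0(2/M)^{1/3}+o(1)$, by \eqref{W5} and Lemma \ref{gain}.
\item If $-3\le Y_{s_0}\le\delta/4$, it is at most $2$. On this event, Jensen's inequality gives $\E[\ell(Y_\tau)\mid Y_{s_0}]\ge\ell(\delta/4+2\kappa)$. By \eqref{W}, the event has probability at most $\ell(\delta/2)/\ell(\delta/4)+o(1)\le e^{-M\delta/8}+o(1)$.
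\end{itemize}
So $\gamma^*\le\omega_M+o(1)$, and \eqref{pin} follows from \eqref{W}.

Let $\tau_2$ be the first time after $\tau_1$ at which $\Lambda(\cdot,\delta)=1-\kappa^2$. By \eqref{level} and \eqref{W4}, this time exists and $\vartheta(\tau_2)=1-\delta+o(1)$. On $[\tau_1,\tau_2]$ we have $w(\cdot,\delta)\le\bar w/\kappa$. By \eqref{W4} and \eqref{pin}, the inequality $a\ge\delta/2$ then implies
\[
a\ge\delta-2\bar w\,\omega_M-o(1)\ge\tfrac34\delta .
\]
It holds at $\tau_1$ by \eqref{W5}, so by continuity it holds on $[\tau_1,\tau_2]$. In particular, $\gamma(\tau_2,\delta)\le\gamma_0/2$.

\step{Step 3: The critical time.}
Let $\tau_3$ be the first time after $\tau_2$ at which $\gamma(\cdot,\delta)=\gamma_0$ or $\vartheta=2$. We claim that, for all $\tau$ near $\tau_3$ and all $|y|\le d$,
\begin{equation}\label{alt}
\gamma(\tau,\delta)\le\frac{d^2}4,\qquad\Lambda\ge\frac12,\qquad\text{and either }a<0\text{ or }\Lambda>1+\kappa^2 .
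\end{equation}
The first assertion follows from continuity and the second from \eqref{level}. The third also follows from \eqref{level} if $\vartheta(\tau_3)=2$.

Otherwise $\gamma(\tau_3,\delta)=\gamma_0$. Then $b(\cdot,\delta)$ has risen by at least $\kappa\gamma_0/2$ since $\tau_2$. The right side of \eqref{level} increases in $b$ and in $\vartheta$. Hence
\[
\Lambda(\tau_3,\delta)\ge1-\kappa^2+\kappa\gamma_0/4>1+\kappa^2 .
\]
Also $a(\tau_3,\delta)<0$. For if not, Lemma \ref{gain} and \eqref{W} would give $\gamma\le C_0(2\delta)^{1/3}+o(1)<\gamma_0$. Both strict inequalities persist near $\tau_3$. Since $a$ and $\Lambda$ are nondecreasing in $y$, we get $a<0$ for $y\le\delta$ and $\Lambda>1+\kappa^2$ for $y\ge\delta$. This proves \eqref{alt}.

Fix a time $\tau$ at which both \eqref{alt} and the inequality of Theorem \ref{nec}(c) hold. By \eqref{u0} and \eqref{w}, for $|y|\le d$,
\begin{equation}\label{ratio}
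w\ge\frac{\bar w}{2\kappa},\qquad\frac\kappa\Gamma A_0(c^{00})\le C,\qquad\frac{\kappa}{\Gamma}\,\frac{A_0(c^{00})}{w}\le C\kappa^2 .
\end{equation}

\step{Step 4: The function $h^{00}$ is almost Lipschitz.}
We claim that, on $|y|\le d$, $h^{00}(\tau,\cdot)$ is the sum of a nondecreasing $C\Gamma$-Lipschitz function of $x$ and a nondecreasing function of size $o(\eps)$.

We need a tail bound. Start $X^0$ from $z=2$, with any remaining time $\tau'\le\bar\tau$. By \eqref{timid}, \eqref{Ub} and Jensen's inequality, $\E Z_{\tau'}\le2+C\eps\log\Gamma$. By \eqref{NA}, $\E\sqrt{Z_{\tau'}}\ge\sqrt2-C\eps$. Hence
\[
\E(Z_{\tau'}-4)^+\le C\,\E(\sqrt{Z_{\tau'}}-\sqrt2)^2\le C\eps\log\Gamma,\qquad\E L(Z_{\tau'})\ge\tfrac12 .
\]
Now start from $|y|\le d$. By \eqref{H} and \eqref{loss}, $\E L(Z_\tau)\le C\eps^{1/3}$. By the strong Markov property, $Z$ reaches $2$ with probability at most $C\eps^{1/3}$. Therefore $\E(Z_\tau-4)^+\le C\eps^{4/3}\log\Gamma=o(\eps)$.

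With $D$ as in Lemma \ref{gain}, formula \eqref{switch} gives
\begin{align*}
e^{\lambda\tau}h^{00}={}&-\E[L(Z_\tau\wedge4);D\ge\tfrac12]-\E[L(Z_\tau\wedge4);D<\tfrac12]-(1+\eps^2)\E(Z_\tau-4)^+\\
&+\rho\,\E\log X^0_\tau+\int_0^\tau\lambda e^{\lambda v}\,\E h^{10}(v,X^0_{\tau-v})\,dv .
\end{align*}
All five terms are nondecreasing in $x$. The map $x\mapsto L(z(x)\wedge4)$ is $C\Gamma$-Lipschitz, the flow preserves order, and $\E[DX^0_\tau]=x$. So the first term is $C\Gamma$-Lipschitz. The second is $O(\kappa^4)$ by Markov's inequality, and the third is $o(\eps)$. The last two are $O(\rho\eps)$, by \eqref{NA}, \eqref{loss}, \eqref{R1} and $\E Z_s\le C$. This proves the claim.

Put $\hat a=p_{00}\,\xi(c^{00})$, and regard it as a function of $\xi$. By the claim and \eqref{c00}, on $|y|\le d$,
\begin{equation}\label{lip}
0\le\hat a_\xi\le C+\nu(\xi),\qquad\text{where }\nu\ge0\text{ and }\int\nu\,d\xi=o(\kappa).
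\end{equation}
By monotonicity and \eqref{W5} at $y=-4$, we have $-4-o(1)\le a\le d+o(1)$ there. So $\int\hat a_\xi\,d\xi\le5$.

\step{Step 5: The contradiction.}
Let $\hat w=e^{-\lambda\tau}w$. The definitions give $p_{00}c^{00}_x=\hat a_\xi$, $p_{01}c_x^{01}=\hat wb_\xi$ and $\hat w_x/\hat w=A_1(c^{01})c^{01}_x$. So Theorem \ref{nec}(c) reads
\[
\partial_\xi V^0_x\le\frac{\kappa A_0(c^{00})}{\Gamma p_{00}}\,\hat a_\xi^2+\hat w_\xi b_\xi .
\]
Let
\[
\Sigma=V^0_x/\hat w=b_\xi+\hat a_\xi/\hat w .
\]
This function has bounded variation, and both of its summands are nonnegative. Since $\hat w$ is Lipschitz and nondecreasing, the product rule, \eqref{ratio} and \eqref{lip} give, as measures,
\[
\Sigma_\xi\le\frac{\kappa A_0(c^{00})}{\Gamma p_{00}\,\hat w}\,\hat a_\xi^2\le C\kappa^2\hat a_\xi+C\nu\Sigma .
\]
By Gronwall's inequality, $\Sigma(\xi')\le(1+o(\kappa))(\Sigma(\xi)+C\kappa^2)$ for almost all $\xi<\xi'$ in the range $|y|\le d$.

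Let $S_-$ and $S_+$ be the averages of $b_\xi$, with respect to $\xi$, over $\{-d\le y\le\delta\}$ and $\{\delta\le y\le d\}$. Both are $1+O(\kappa)$. Average the last inequality over $\xi$ in the first set and $\xi'$ in the second. With \eqref{ratio}, this gives
\begin{equation}\label{concave}
S_+-S_-\le\frac{2\kappa}{\bar w}\cdot\frac5d+o(\kappa)=\frac{\kappa}{100}+o(\kappa).
\end{equation}
On the other hand, $b=\xi-\frac12\kappa\xi^2+\kappa\gamma+O(\kappa^2)$. By \eqref{W4}, \eqref{left} and \eqref{alt},
\begin{align*}
\frac{S_+-S_-}{\kappa}&=-d+\frac{\gamma(\tau,d)-\gamma(\tau,\delta)}{d-\delta}+\frac{\gamma(\tau,-d)-\gamma(\tau,\delta)}{d+\delta}+o(1)\\
&\ge-d-\frac d2+\frac1{15}-\frac d4-o(1)>\frac4{100}.
\end{align*}
This contradicts \eqref{concave}. All the estimates are uniform in $\pi$. Hence, for one sufficiently small $\eps$, the utilities $u_0,u_1$ admit no $\eta$-equilibrium.
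\end{proof}

\section{Economic analysis}\label{s5}

\subsection{The source of the failure}
Criterion \eqref{obj} can be read as a vote between two types. The marginal weight of type $j$ is $1/u_j'(c^{ij})$, and it grows with that type's own certainty equivalent. In our example, type $0$ becomes very cautious above a target wealth, while type $1$ would keep investing there.

Move backwards from the terminal date in the low-rate regime. At first a switch is unlikely, so type $0$ decides. The investor takes risk below the target and almost none just above it. Type $1$ thus gains on one side of the target only, and its expected utility acquires a convex bend. This is harmless as long as type $0$ can block a gamble across the bend.

With more time remaining, type $1$ expects to earn the higher interest rate for longer. Its certainty equivalent rises, and so does its weight. When it begins to prevail, a little gambling near the target makes type $1$ better off and type $0$ worse off. Both changes shift more weight to type $1$, as Step 3 of the proof shows. Type $0$ therefore loses its influence while the bend is still almost intact. The investor is then locally risk seeking, and she prefers a larger position to any given one.

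\subsection{The scope of the result}
The failure does not come from an infinite value. By \eqref{upper}, the objective at each state is bounded over all admissible strategies. Nor does it need a long horizon, since the contradiction arises within a time $2\eps$ of the terminal date. In particular, in the markets of Theorem \ref{main}, no horizon is short enough to guarantee existence for all regular utilities.

The example has limits. Its risk aversion varies over a very wide range, and we have not tried to optimize the constants. The theorem says nothing about small departures from power utility. It concerns feedback strategies with bounded leverage, and does not address open-loop equilibria. Finally, Theorem \ref{nec}(c) uses deviations with arbitrarily large leverage, so the argument does not apply under a position limit common to all strategies.

\section{Conclusion}\label{s6}

Averaging certainty equivalents across regimes makes different utilities comparable, but it can leave the investor without a time-consistent strategy. We have shown this on every horizon, in every two-regime market with distinct interest rates whose low-rate regime can be left and has a nonzero risk premium. The utilities are smooth and uniformly risk averse, and all admissible feedback strategies are excluded. An existence theorem for this model must therefore restrict the utilities further, or change the strategy class or the solution concept. The case of equal interest rates remains open. So does the question whether a moderate bound on the range of risk aversion restores existence.

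\end{document}
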